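# Instability of Regularized Wasserstein Proximal Sampling in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the preconditioned backward regularized Wasserstein proximal method, a noise-free sampler, near the density that it is designed to reach. For an exactly preconditioned Gaussian target, this density is linearly stable in every dimension $d$ and for every regularization parameter $T<1$. We show that this does not survive small perturbations of the target. If $T$ is small and $T^3d$ is large, there are strongly log-concave targets, with preconditioned condition number arbitrarily close to one, whose stationary density is nonlinearly unstable. This holds with infinitely many particles and for every step-size. The linear growth rate is of order $\sqrt{Td}$, which is the largest possible in a class of smooth strongly log-concave targets. The whole class is linearly stable when $T^2d$ is small. The instability comes from the exact normalizing constant of the kernel: with its Laplace approximation, the method is linearly stable in every dimension.

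## 1. Introduction

Let $V:\mathbb R^d\to\mathbb R$ be a potential and $\beta>0$. The goal is to sample from the Gibbs distribution

$$\pi(x)\propto\exp(-\beta V(x)).$$

Noise-free methods move particles along the score of their own distribution, which has to be estimated. The backward regularized Wasserstein proximal (BRWP) method [2] estimates it with the kernel formula of [3]. Tan, Osher and Li [1] add a positive definite preconditioner $M$ and obtain the PBRWP method. Its small step-size limit is the modified Fokker–Planck equation

$$\partial_t\rho=\beta^{-1}\nabla\cdot\Big(\rho M\nabla\log\frac{\operatorname{WProx}^M_{T,V}\rho}{\pi}\Big).\tag{1.1}$$

The method is meant to converge to the density $\hat\pi$ that satisfies $\operatorname{WProx}^M_{T,V}\hat\pi=\pi$.

For Gaussian targets and initial data, [1] proves a rate in which the dimension does not appear, and $T$ is limited only by the existence of $\hat\pi$. The analyses in [2, 5] also concern Gaussians. For strongly log-concave targets, [4] takes the step-size equal to $T$ and proves decay of the KL divergence up to an $\mathcal O(T^2)$ error. That result assumes uniform bounds on the iterates, and its constants may depend on $d$. Convergence of (1.1) is left open in [1].

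In this work, we ask whether the dimension limits the values of $T$ for which $\hat\pi$ is stable. We find that it does, even with an almost perfect preconditioner. This differs from the known collapse of kernel samplers in high dimensions [7], which concerns finitely many particles. Our contributions are the following.

1. In Section 3, we factor the linearization of (1.1) on a reproducing kernel Hilbert space. For a class of smooth strongly convex potentials, its growth rate is $\mathcal O(\min(T^2d,\sqrt{Td}))$, and is zero when $T^2d$ is small.
2. In Section 3.1, we show that the Laplace approximation, used in [1] for computational reasons, makes the linearization self-adjoint and non-positive.
3. In Section 4, we construct nearly quadratic potentials with growth rate of order $\sqrt{Td}$ when $T^3d$ is large, which matches the upper bound. For these potentials, $\hat\pi$ is an unstable fixed point of the nonlinear PBRWP iteration for every step-size.
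4. In Section 4.1, we show that even for a Gaussian target, an exponentially small non-Gaussian perturbation of $\hat\pi$ can cause an error of order one in a single step.

We detect the unstable eigenvalue by showing that a trace is positive. Trace arguments have been used to produce eigenvalues of other non-self-adjoint operators, for example in [11]. The passage from linear to nonlinear instability adapts a standard bootstrap [12, 13]. The longer proofs are in the appendices.

## 2. Background and Notation

The change of variables $x\mapsto\sqrt\beta M^{-1/2}x$, with potential $\beta V$, reduces PBRWP to the case $M=I$, $\beta=1$. It leaves $T$ and the step-size $\eta$ unchanged, and replaces the Hessian by $M^{1/2}\nabla^2V M^{1/2}$. We use these variables throughout, so the results apply to every constant preconditioner.

Let $G_t$ be the density of $\mathcal N(0,2tI)$. Put $\psi=e^{-V/2}$, and normalize $V$ so that $\pi=\psi^2$. The kernel formula of [1, 3] reads

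$$\tilde\rho:=\operatorname{WProx}\rho=\psi\,u_\rho,\qquad u_\rho=G_T*(\rho/Z),\qquad Z=G_T*\psi .\tag{2.1}$$

The PBRWP iteration is

$$\rho_{k+1}=(\mathrm{id}+\eta v_{\rho_k})_\#\rho_k,\qquad v_\rho=-\nabla\log(u_\rho/\psi),\tag{2.2}$$

and (1.1) becomes $\partial_t\rho+\nabla\cdot(\rho v_\rho)=0$. For empirical measures, (2.2) is the particle algorithm of [1] with exact normalizing constants.

**Definition 2.1.** Let $L\ge1$. A smooth potential $V$ is *$L$-admissible* if

$$L^{-1}I\preceq\nabla^2V\preceq LI,\qquad|\nabla\Delta V|\le L\sqrt d,$$

and $\psi=G_T*\nu$ for an integrable log-concave function $\nu$.

The last condition is the invertibility condition of [1], with log-concavity added. By (2.1), $\hat\pi=\nu Z$ is the unique probability measure whose proximal is $\pi$, and $v_{\hat\pi}=0$. We also put

$$\mu=\nu\psi,\qquad\phi=\log(Z/\psi),\qquad\text{so that}\quad\hat\pi=e^\phi\mu .$$

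We use two groups of standard results.

**Log-concavity [14].** Suppose a probability measure is $\alpha$-strongly log-concave, meaning that its density is $e^{-\alpha|x|^2/2}$ times a log-concave function. Then

$$\operatorname{Var}F\le\tfrac1\alpha\mathbb E|\nabla F|^2,\qquad\operatorname{Ent}F^2\le\tfrac2\alpha\mathbb E|\nabla F|^2,\qquad\log\mathbb Ee^{F-\mathbb EF}\le\tfrac1{2\alpha}\operatorname{Lip}(F)^2.\tag{2.3}$$

**The theorems of Lidskii and Weyl [15].** Let $A$ be a trace class operator with singular values $s_j$ and eigenvalues $\lambda_j$, counted with algebraic multiplicity. Then

$$\operatorname{Tr}A=\sum_j\lambda_j,\qquad\sum_j|\lambda_j|^{1/2}\le\sum_js_j^{1/2}.\tag{2.4}$$

## 3. Linearized Regularized Wasserstein Proximal Dynamics

Let $\mathcal H=\{G_{T/2}*g:g\in L^2(\mathbb R^d;\mathbb C)\}$, with norm $\|G_{T/2}*g\|_{\mathcal H}=\|g\|_{L^2}$. Its reproducing kernel is $G_T(x-y)$, so that $\langle G_T*m,h\rangle_{\mathcal H}=\int\bar h\,dm$ for finite measures $m$.

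Write $\rho=Z(\nu+m)$ and $h=G_T*m$, so that $\tilde\rho-\pi=\psi h$. To first order, (1.1) gives $\partial_tm=Z^{-1}\nabla\cdot(\hat\pi\nabla(h/\psi))$. Testing against $g\in\mathcal H$ yields

$$\langle\partial_th,g\rangle_{\mathcal H}=-\int\nabla\frac h\psi\cdot\nabla\frac{\bar g}Z\,d\hat\pi=-\int\nabla\frac h\psi\cdot\Big(\nabla\frac{\bar g}\psi-\frac{\bar g}\psi\nabla\phi\Big)d\mu .$$

**Definition 3.1.** Define operators from $\mathcal H$ to scalar or vector valued $L^2(\mu)$ by

$$Jh=h/\psi,\qquad Dh=\nabla(h/\psi),\qquad Eh=Dh-(Jh)\nabla\phi .$$

The *linearized operator* and its *growth rate* are

$$\mathcal A=-E^*D,\qquad\Lambda(V)=\sup\{\operatorname{Re}\lambda:\lambda\in\operatorname{spec}\mathcal A\}.$$

Since $\mathcal A\psi=0$, we have $\Lambda(V)\ge0$. We call $\hat\pi$ *linearly stable* if $\Lambda(V)=0$. The following estimates show in particular that $\mathcal A$ is bounded.

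**Proposition 3.2.** *Let $V$ be $L$-admissible and $LT\le1/2$. There is $C=C(L)$ such that, for all $h\in\mathcal H$,*

1. $\|Jh\|^2+T\|Dh\|^2\le\|h\|^2_{\mathcal H}$;
2. $\|(Jh)\nabla\phi\|\le CT(\sqrt d\,\|Jh\|+\|Dh\|)$;
3. $\|Jh\|^2\le2L\|Dh\|^2$ *whenever* $\langle h,\psi\rangle_{\mathcal H}=0$.

*Proof.* See Appendix A. ∎

**Theorem 3.3.** *There are $T_0,c,C>0$, depending only on $L$, such that every $L$-admissible potential with $T\le T_0$ satisfies*

$$\Lambda(V)\le C\min(T^2d,\sqrt{Td}).$$

*If also $T^2d\le c$, then $\Lambda(V)=0$.*

*Proof.* For small $T_0$, item 2 gives

$$\operatorname{Re}\langle\mathcal Ah,h\rangle_{\mathcal H}\le-\tfrac12\|Dh\|^2+CT\sqrt d\,\|Jh\|\,\|Dh\|.\tag{3.1}$$

If $\|h\|_{\mathcal H}=1$, then $\|Jh\|\le1$ and $\|Dh\|\le T^{-1/2}$ by item 1. So (3.1) is at most $C\min(T^2d,\sqrt{Td})$. The spectrum lies in the closure of the numerical range, which proves the first claim.

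If $T^2d$ is small, item 3 shows that (3.1) is non-positive on $\psi^\perp$. Since $\mathcal A\psi=0$, the nonzero spectrum of $\mathcal A$ is contained in the spectrum of its compression to $\psi^\perp$. This proves the second claim. ∎

### 3.1. Laplace approximation

For high-dimensional problems, [1] replaces $Z$ by a constant multiple of $\psi$. The stationary density is then proportional to $\mu$, and $\nabla\phi$ disappears from the computation above.

**Proposition 3.4.** *Let $V$ be $L$-admissible, and replace $Z$ by $\psi$. For all $T$ and $d$, the linearized operator is $-D^*D\preceq0$, and $\|I-\eta D^*D\|\le1$ for $\eta\le2T$. Moreover, along the particle flow $\dot x_i=v_\rho(x_i)$, where $\rho=\frac1N\sum_i\delta_{x_i}$,*

$$\frac d{dt}\iint\frac{G_T(x-y)}{\psi(x)\psi(y)}\,d\rho(x)\,d\rho(y)=-2\int\frac{u_\rho}\psi|v_\rho|^2\,d\rho\le0 .$$

*Proof.* Now $E=D$. Item 1 of Proposition 3.2 gives $\|D\|^2\le T^{-1}$, and its proof does not restrict $T$. The gradient of the double integral in $x_i$ is $\frac2N\nabla(u_\rho/\psi)(x_i)=-\frac2N(u_\rho v_\rho/\psi)(x_i)$. ∎

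The double integral is the mollified interaction energy of [6].

## 4. Analysis near Gaussian distributions

Write $\theta=1-T$. For $V=|x|^2/2$, the stationary density is $\hat\pi=\mathcal N(0,(1-T^2)I)$, and the spectrum does not depend on the dimension.

**Proposition 4.1.** *For $V=|x|^2/2$ and $0<T<1$, the spectrum of $\mathcal A$ is $\{-n\theta^n/(1-T^2):n=0,1,2,\dots\}$.*

*Proof.* The operator is triangular in a Hermite basis. See Appendix B.1. ∎

The off-diagonal part of this triangular operator grows with $d$. A small perturbation of $V$ destroys the triangular form, and this part then affects the spectrum. This gives our main result.

**Theorem 4.2.** *For every $\epsilon\in(0,1)$, there are $T_0,K,c>0$ with the following property. Whenever $T\le T_0$ and $T^3d\ge K$, there is a radial real-analytic potential $V$ on $\mathbb R^d$ such that*

1. $(1-\epsilon)I\preceq\nabla^2V\preceq(1+\epsilon)I$ *and* $|\nabla\Delta V|\le\epsilon\sqrt d$;
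2. $\psi=G_T*\nu$ *for a smooth, positive, log-concave* $\nu$;
3. $\mathcal A$ *has an eigenvalue* $\lambda$ *with* $\operatorname{Re}\lambda\ge c\sqrt{Td}$.

*Proof sketch.* We steepen the Gaussian $\nu$ on a shell of width about $T^{-1/2}$, placed where the Gaussian $\mu$ concentrates. On radial functions, the dissipative part $-D^*D$ has trace $\mathcal O(T^{-2})$. The perturbation makes the trace of the remaining part positive and of order $\sqrt{d/T}$, so it dominates when $T^3d$ is large. Only $\mathcal O(T^{-1})$ eigenvalues contribute appreciably, so one of them has real part of order $T\sqrt{d/T}$. The full proof is in Appendices B.2–B.4. ∎

Theorems 3.3 and 4.2 together determine the worst growth rate in two regimes.

**Corollary 4.3.** *Fix $L>1$, and let $\Lambda_L(T,d)$ be the supremum of $\Lambda(V)$ over $L$-admissible potentials. There are $T_0,K,c,C>0$, depending only on $L$, such that for $T\le T_0$,*

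$$\Lambda_L(T,d)=0\quad\text{if }T^2d\le c,\qquad c\sqrt{Td}\le\Lambda_L(T,d)\le C\sqrt{Td}\quad\text{if }T^3d\ge K .$$

When $\eta=T$, as in [4], the growth exponent over the duration of one step is $T\Lambda_L$. It is $\mathcal O(T^3d)$ for small $T^3d$, and of order $\sqrt{T^3d}$ for large $T^3d$. In this sense the scale $T\asymp d^{-1/3}$ is sharp.

**Remark 4.4.** There is a heuristic explanation for this scale. The kernel in (2.1) is a locally balanced proposal in the sense of [8], with Metropolis ratio $e^{\phi(y)-\phi(x)}$ for a move from $y$ to $x$. A typical move changes $\phi$ by about $\sqrt T|\nabla\phi|\approx\sqrt{T^3d}$. The same quantity gives the $d^{-1/3}$ scaling of the Metropolis-adjusted Langevin algorithm [9], although PBRWP has no rejection step.

The linear instability carries over to the iteration itself.

**Theorem 4.5.** *Let $V$ be the potential constructed for Theorem 4.2, and let $\eta>0$. There is $c_*>0$ with the following property. For every $\gamma>0$, there are a smooth density $\rho_0$, equal to $\hat\pi$ outside a compact set, and an index $k$, such that the iterates (2.2) satisfy*

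$$\sup_x|\rho_0(x)/\hat\pi(x)-1|\le\gamma,\qquad\operatorname{TV}(\tilde\rho_k,\pi)\ge c_* .$$

*Proof sketch.* We displace $\hat\pi$ along the fastest radial mode, and follow the particles inside a slowly shrinking ball. The tails of $\hat\pi$ are lighter than those of $\pi$, so the other particles have negligible influence wherever they move. The full proof is in Appendix B.5. ∎

By Pinsker's inequality, there is therefore no bound on $\sup_k\mathrm{KL}(\tilde\rho_k\|\pi)$ that vanishes with the initial KL divergence.

### 4.1. Additional properties

The constant $c_*$ depends on $d$, $T$, $\epsilon$ and $\eta$, and we do not bound it from below. The next result exhibits an error of order one in high dimensions. It also shows that the monotone KL decay proved in [1] does not extend to non-Gaussian initial data.

**Proposition 4.6.** *Let $V=|x|^2/2$, and fix $T\in(0,1/2]$ and $\eta>0$. There are mixtures $\rho_0$ of two centered Gaussians on $\mathbb R^d$ such that*

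$$\operatorname{TV}(\rho_0,\hat\pi)\le e^{-dT^4/8},\qquad\mathrm{KL}(\tilde\rho_0\|\pi)\le d\,e^{-dT^4/8},\qquad\lim_{d\to\infty}\operatorname{TV}(\tilde\rho_1,\pi)=1 .$$

*Proof.* The proximal maps the law of $X$ to the law of $X/(1+T)+\sqrt{2T/(1+T)}\,\mathbf g$, where $\mathbf g$ is an independent standard Gaussian. It therefore maps $\mathcal N(0,bI)$ to $\hat\pi$ when $b=(1+T)(1-T-T^2-T^3)$, which is positive. Put

$$\gamma=e^{-dT^4/8},\qquad\rho_0=(1-\gamma)\hat\pi+\gamma\,\mathcal N(0,bI).$$

Then $\tilde\rho_0=(1-\gamma)\pi+\gamma\hat\pi$. Also $\mathrm{KL}(\hat\pi\|\pi)=\kappa d$, where $\kappa=-\frac12(T^2+\log(1-T^2))\in[T^4/4,1]$. The first two claims follow by convexity.

The velocity is

$$v_{\rho_0}(x)=\frac{\gamma\hat\pi(x)}{\tilde\rho_0(x)}\,\frac{T^2}{1-T^2}\,x .$$

For $X_0\sim\rho_0$, the law of large numbers gives $d^{-1}\log(\hat\pi/\pi)(X_0)\to\kappa$ in probability. Hence the first fraction tends to one at $X_0$, and $|X_1|^2/d$ tends to a constant larger than $1-T^2$. Thus $|x|^2/d$ tends to a constant larger than one under $\tilde\rho_1$, while it tends to one under $\pi$. ∎

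## 5. Conclusion

We have shown that the stationary density of PBRWP can be unstable for well-conditioned, strongly log-concave targets. Over the admissible class, $T\lesssim d^{-1/2}$ is sufficient for linear stability and, among small values of $T$, $T\lesssim d^{-1/3}$ is necessary. Above the second scale, the worst growth rate is of order $\sqrt{Td}$. The Laplace approximation removes the linear instability at the cost of a larger bias. For the standard Gaussian, its stationary variance is $1-T/(2-T)$ in place of $1-T^2$.

Two questions remain open. We do not determine whether instability occurs for $d^{-1/2}\ll T\ll d^{-1/3}$, where we only have $\Lambda_L=\mathcal O(T^2d)$. We also do not describe the iterates after they leave a neighborhood of $\hat\pi$. Our potentials depend on $T$ and $d$, and are perturbed on a shell that lies inside the typical radius of $\pi$. It would be useful to know how large the resulting error eventually becomes.

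## Appendix A. Proof of Proposition 3.2

Write $f=h/\psi$, and let $\bar\mu$ be the normalization of $\mu$. Since $\nu$ is log-concave, $\bar\mu$ is $(2L)^{-1}$-strongly log-concave.

**Item 1.** Let $h=G_{T/2}*g$, and put $\psi_*=G_{T/2}*\nu$ and $F=g/\psi_*$. The function $\psi_*$ is log-concave, being a convolution of log-concave functions. Let $\mathbb E_x$ denote expectation under the probability density $G_{T/2}(x-y)\psi_*(y)/\psi(x)$ in $y$. This density is $T^{-1}$-strongly log-concave, so its covariance is at most $TI$.

We have $f(x)=\mathbb E_xF$ and $\nabla f(x)=T^{-1}\operatorname{Cov}_x(y,F)$. Cauchy–Schwarz gives $T|\nabla f|^2\le\operatorname{Var}_xF$. Hence

$$\int(|f|^2+T|\nabla f|^2)\,d\mu\le\int\mathbb E_x|F|^2\,\nu(x)\psi(x)\,dx=\int|F|^2\psi_*^2=\|h\|_{\mathcal H}^2 .$$

**Item 2.** Put $\ell=\nabla\log\psi=-\nabla V/2$. Consider the Föllmer process (see [10])

$$dX_t=2b_t\,dt+\sqrt2\,dB_t,\qquad b_t=\nabla\log(G_{T-t}*\psi)(X_t),\qquad X_0=x .$$

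Given $X_t$, the density of $X_T$ is proportional to $G_{T-t}(\cdot-X_t)\psi$. Therefore $b_t=\mathbb E[\ell(X_T)\mid X_t]$, and in particular $\nabla\log Z(x)=\mathbb E\ell(X_T)$. Let $a=\mathbb E|\ell(X_T)|<\infty$, so that $\mathbb E|b_t|\le a$. By Itô's formula,

$$|\nabla\phi(x)|=\Big|\mathbb E\int_0^T\big(\Delta\ell(X_t)+2\nabla\ell(X_t)b_t\big)dt\Big|\le TL\big(\tfrac12\sqrt d+a\big).$$

Since $\ell$ is $L/2$-Lipschitz, $a\le|\ell(x)|+\frac L2(2Ta+\sqrt{2Td})$. Using $LT\le1/2$, we obtain

$$|\nabla\phi|\le CT(\sqrt d+|\nabla V|).\tag{A.1}$$

Next, $\int\nabla V\,d\mu=-2\iint\nabla G_T(x-y)\nu(x)\nu(y)\,dx\,dy=0$ by antisymmetry. The Poincaré inequality, applied to each component, gives $\int|\nabla V|^2d\bar\mu\le2L^3d$. As $|\nabla V|$ is $L$-Lipschitz, the concentration bound in (2.3) yields $\log\int e^{c|\nabla V|^2}d\bar\mu\le Cd$ for some $c=c(L)>0$. The variational formula for entropy and the log-Sobolev inequality now give

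$$c\int|\nabla V|^2|f|^2d\bar\mu\le\operatorname{Ent}_{\bar\mu}|f|^2+Cd\int|f|^2d\bar\mu\le C\int\big(|\nabla f|^2+d|f|^2\big)d\bar\mu .$$

Together with (A.1), this proves item 2.

**Item 3.** We have $\langle h,\psi\rangle_{\mathcal H}=\int h\nu=\int f\,d\mu$. The claim is therefore the Poincaré inequality for $\bar\mu$. ∎

## Appendix B. Proofs for near-Gaussian analysis

Multiplying $\nu$ by a constant does not change $\mathcal A$, so we ignore its normalization in B.1–B.4. A subscript $0$ refers to the standard Gaussian target. Put $s^2=2\theta/(1+\theta)$. Then

$$\nu_0\propto e^{-|x|^2/(4\theta)},\qquad\psi_0\propto e^{-|x|^2/4},\qquad\mu_0\propto e^{-|x|^2/(2s^2)},\qquad\nabla\phi_0=\frac{Tx}{2(1+T)} .$$

With $\mathbf g\sim\mathcal N(0,I)$, completing the square gives

$$\frac{G_T*(\nu_0F)}{\psi_0}(x)=\mathbb EF(Y_x),\qquad Y_x=\theta x+\sqrt{2T\theta}\,\mathbf g .\tag{B.1}$$

### B.1. Proof of Proposition 4.1

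The left side of (B.1) is $J_0J_0^*F$. Since $2T\theta=s^2(1-\theta^2)$, the right side is the Mehler operator of $\mu_0$. It multiplies the orthonormal Hermite polynomial $H_\alpha\in L^2(\mu_0)$ by $\theta^{|\alpha|}$. As $J_0$ is injective, the functions $e_\alpha=\theta^{|\alpha|/2}\psi_0H_\alpha$ form an orthonormal basis of $\mathcal H$.

Both $\|D_0e_\alpha\|^2$ and $\|E_0e_\alpha\|^2$ are $\mathcal O((d+|\alpha|)\theta^{|\alpha|})$, which is summable. Hence $\mathcal A$ is compact. Integration by parts gives

$$\langle\mathcal Ae_\alpha,e_{\alpha'}\rangle_{\mathcal H}=\theta^{(|\alpha|+|\alpha'|)/2}\int H_{\alpha'}\Big(\Delta-\frac{x\cdot\nabla}{1-T^2}\Big)H_\alpha\,d\mu_0 .$$

So $\mathcal A$ preserves the span of $\{e_\alpha:|\alpha|\le n\}$. It is triangular there, with diagonal entries $-|\alpha|\theta^{|\alpha|}/(1-T^2)$. By compactness, its compression to the orthogonal complement tends to zero in norm as $n\to\infty$. There is therefore no other nonzero spectrum. ∎

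For radial functions, we use the orthonormal Laguerre polynomials $p_n\in L^2(\mu_0)$, of degree $n$ in $|x|^2$. They lie in the span of the $H_\alpha$ with $|\alpha|=2n$. Thus $h_n=\theta^n\psi_0p_n$ is an orthonormal basis of the radial subspace $\mathcal H_{\rm rad}$, and

$$\int|\nabla p_n|^2d\mu_0=2n/s^2,\qquad\int|x|^2p_n^2\,d\mu_0=s^2(d+4n).\tag{B.2}$$

### B.2. Construction of the potential

Assume $T\le1/4$ and $T^3d\ge1$. Fix a nonzero $W_*\in C_c^\infty((-\frac12,\frac12))$ with $0\le W_*\le1$. In B.2–B.4, constants $C$ depend only on $W_*$. For $0<\delta\le1/5$, put $W=\delta W_*$ and

$$\tau(x)=\frac12\sqrt{\frac Td}\Big(\frac{|x|^2}{s^2}-d\Big),\qquad w(x)=\frac1T\int_{-\infty}^{\tau(x)}W(t)\,dt,\qquad\nu=\nu_0e^{-w}.$$

Let $\psi=G_T*\nu$, and define $w_1,w_2$ by $\psi=\psi_0e^{-w_1}$ and $Z=Z_0e^{-w_2}$. Up to a constant, the potential is $V=|x|^2/2+2w_1$. It is radial and real-analytic.

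**Lemma B.1.** *The following hold for sufficiently small $\delta$.*

1. *$\nu$ is log-concave, $\|\nabla^2V-I\|\le C\delta$, and $|\nabla\Delta V|\le C\delta\sqrt d$.*
2. *$|\nabla w|+|\nabla w_1|+|\nabla w_2|\le CT^{-1/2}$ and $w_1-w\le C$.*
3. *Let $T\to0$ and $T^3d\to\infty$, and let $x$ vary so that $\tau(x)\to t\in\mathbb R$. Then*

$$w_1(x)-w(x)\to-2tW(t)-W(t)^2,\qquad\tfrac12\sqrt{T/d}\;x\cdot\nabla(w+w_1)(x)\to W(t).$$

*Proof.* On the support of $W\circ\tau$ we have $|x|^2\le2d$. There, $|\nabla\tau|\le C\sqrt T$, while $\nabla^2\tau=s^{-2}\sqrt{T/d}\,I$ everywhere. The chain rule gives

$$|\nabla w|\le C\delta T^{-1/2},\qquad\|\nabla^2w\|\le C\delta,\qquad|\nabla\Delta w|\le C\delta\sqrt d .\tag{B.3}$$

In particular, $\nu$ is log-concave for small $\delta$.

By (B.1), $e^{-w_1(x)}=\mathbb Ee^{-w(Y_x)}$. Let $\mathbb E'_x$ denote expectation under the law of $Y_x$ reweighted by $e^{-w}$. This law has density $G_T(x-y)\nu(y)/\psi(x)$, which is $(2T)^{-1}$-strongly log-concave. Differentiation and the Poincaré inequality give

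$$\nabla_x\mathbb E_x'F=\theta\big(\mathbb E_x'\nabla F-\operatorname{Cov}_x'(F,\nabla w)\big),\qquad|\nabla_x\mathbb E'_xF|\le2\sup|\nabla F| .$$

Apply this to the identities

$$\nabla w_1=\theta\,\mathbb E_x'\nabla w,\qquad\Delta w_1=\theta^2\,\mathbb E_x'\big[\Delta w-|\nabla w|^2\big]+|\nabla w_1|^2 .$$

Since $T^{-1/2}\le\sqrt d$, we find that $w_1$ also satisfies (B.3). This proves item 1. As $Z=G_{2T}*\nu$, the gradient $\nabla w_2$ is likewise $\theta/(1+T)$ times an average of $\nabla w$. This gives the gradient bounds in item 2.

Next, let $\bar r^2=\mathbb E|Y_x|^2$, and regard $w$ and $\tau$ as functions of the radius. Then $\tau(\bar r)=\theta^2\tau(x)$, and

$$\mathbb E(|Y_x|-\bar r)^2\le2\operatorname{Var}|Y_x|\le4T .$$

By (B.3), $|\mathbb Ew(Y_x)-w(\bar r)|\le C$. The difference $w(\bar r)-w(x)=T^{-1}\int_{\tau(x)}^{\theta^2\tau(x)}W$ vanishes unless $\theta^2|\tau(x)|\le1/2$. Since $1-\theta^2\le2T$, it is bounded as well. Thus

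$$|\mathbb Ew(Y_x)-w(x)|\le C .\tag{B.4}$$

Jensen's inequality gives $w_1(x)\le\mathbb Ew(Y_x)$, which completes item 2.

For item 3, note that $|x|^2/d\to1$ and $s\to1$. Expanding $|Y_x|^2$ gives

$$\frac{\tau(Y_x)-\tau(x)}T=-(2-T)\tau(x)+\frac{\theta\sqrt{2\theta}}{s^2}\,\frac{x\cdot\mathbf g}{\sqrt d}+\frac{\theta\sqrt T}{s^2}\,\frac{|\mathbf g|^2-d}{\sqrt d}.$$

This converges in law to $\mathcal N(-2t,2)$. Hence $w(Y_x)-w(x)$ converges in law to $W(t)$ times such a variable. It is a $C$-Lipschitz function of $\mathbf g$, and its mean is bounded by (B.4). By (2.3), each of its exponential moments is uniformly bounded. Therefore

$$e^{w(x)-w_1(x)}=\mathbb Ee^{-(w(Y_x)-w(x))}\to e^{2tW(t)+W(t)^2}.$$

Finally,

$$\sqrt{T/d}\;x\cdot\nabla w(y)=W(\tau(y))\,\frac{x\cdot y}{s^2d}.$$

This is uniformly bounded by (B.3). It tends to $W(t)$ at $y=x$, and in probability at $y=Y_x$. The weights defining $\mathbb E'_x$ are uniformly integrable, so the second limit follows from $\nabla w_1=\theta\,\mathbb E'_x\nabla w$. ∎

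We now fix $\delta$ so that items 1 and 2 of Theorem 4.2 hold.

### B.3. The radial trace

The operator $\mathcal A$ commutes with rotations. Let $\mathcal A_{\rm rad}$ be its restriction to $\mathcal H_{\rm rad}$. We have

$$f_n:=Jh_n=\theta^ne^{w_1}p_n,\qquad\mu=e^{-w-w_1}\mu_0,\qquad\phi=\phi_0+w_1-w_2 .$$

Using (B.2), item 2 of Lemma B.1, $\theta^n\le e^{-Tn}$ and $T^3d\ge1$, we obtain

$$\|Jh_n\|\le Ce^{-Tn/2},\qquad\|Dh_n\|\le CT^{-1/2}e^{-Tn/2},\qquad\|Eh_n\|\le CT\sqrt d\,e^{-Tn/2}.\tag{B.5}$$

So $D$ and $E$ are Hilbert–Schmidt on $\mathcal H_{\rm rad}$, and $\mathcal A_{\rm rad}$ is trace class. Its trace will be expressed through the probability measure

$$\sigma=(1-\theta^2)\sum_n\theta^{2n}p_n^2\,\mu_0=(1-\theta^2)\,\frac{\nu_0}{\psi_0}\sum_nh_n^2 .$$

**Lemma B.2.** *If $T\to0$ and $Td\to\infty$, then $\int e^{a\tau}d\sigma\to e^{a^2/4}$ for every $a\in\mathbb R$.*

*Proof.* Put $z=|x|^2/(2T)$ and $m=d/2-1$. The sum $\sum_nh_n(x)^2$ is the diagonal of the reproducing kernel of $\mathcal H_{\rm rad}$. It equals the average of $G_T(x-y)$ over $|y|=|x|$, which is proportional to $e^{-z}z^{-m}I_m(z)$. Here $I_m$ is the modified Bessel function. Hence, under $\sigma$, the density of $z$ is proportional to $e^{-qz}I_m(z)$, where $q=1+T^2/(2\theta)$. By [16, 6.611], for every $q>1$,

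$$\int_0^\infty e^{-qz}I_m(z)\,dz=\frac{e^{-m\operatorname{arccosh}q}}{\sqrt{q^2-1}} .$$

Let $b=\sqrt{q^2-1}=(1-\theta^2)/(2\theta)$, so that $b/T\to1$. Then $a\tau=\kappa(z-d/(2b))$ with $\kappa=ab\sqrt{T/d}$. Since $\kappa/(q-1)=\mathcal O((Td)^{-1/2})\to0$, a Taylor expansion at $q$ gives

$$\log\int e^{a\tau}d\sigma=-\frac{\kappa d}{2b}+m\Big(\frac\kappa b+\frac{q\kappa^2}{2b^3}(1+o(1))\Big)+o(1)\longrightarrow\frac{a^2}4 .\qquad∎$$

**Lemma B.3.** *If $T\to0$ and $T^3d\to\infty$, then*

$$\sqrt{T/d}\,\operatorname{Tr}\mathcal A_{\rm rad}\longrightarrow\frac14\,\mathbb E_{t\sim\mathcal N(0,1/2)}\Big[(t+W(t))\,e^{-2tW(t)-W(t)^2}\Big]>0 .$$

*Proof.* By definition,

$$\operatorname{Tr}\mathcal A_{\rm rad}=-\sum_n\|Dh_n\|^2+\sum_n\int f_n\nabla f_n\cdot\nabla\phi\,d\mu .$$

By (B.5), the first sum is $\mathcal O(T^{-2})$. So is the contribution of $\nabla(w_1-w_2)$ to the second sum, since this gradient is $\mathcal O(T^{-1/2})$. For the remaining part, integration by parts gives

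$$\int f_n\nabla f_n\cdot\nabla\phi_0\,d\mu=\frac T{4(1+T)}\int f_n^2\Big(\frac{|x|^2}{s^2}-d+x\cdot\nabla(w+w_1)\Big)d\mu .$$

These terms are absolutely summable by (B.2), and $\sum_nf_n^2\mu=e^{w_1-w}\sigma/(1-\theta^2)$. Therefore

$$\sqrt{T/d}\,\operatorname{Tr}\mathcal A_{\rm rad}=\mathcal O\big((T^3d)^{-1/2}\big)+\frac1{2(1+T)(2-T)}\int\Theta\,d\sigma,$$

where

$$\Theta=e^{w_1-w}\Big(\tau+\tfrac12\sqrt{T/d}\;x\cdot\nabla(w+w_1)\Big).$$

By Lemma B.1, $|\Theta|\le C(|\tau|+|x|/\sqrt d)\le C(1+|\tau|)$. As a function of $\tau$, it converges locally uniformly to the integrand in the statement. By Lemma B.2, $\tau$ converges in law under $\sigma$ to $\mathcal N(0,1/2)$, with bounded exponential moments. This proves the limit.

The limit is a positive multiple of

$$\int\Big[(t+W(t))e^{-(t+W(t))^2}-te^{-t^2}\Big]dt .$$

Where $W(t)>0$, we have $-\frac12\le t<t+W(t)\le\frac7{10}$. The function $ye^{-y^2}$ is strictly increasing on $[-\frac12,\frac7{10}]$, so the integral is positive. ∎

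### B.4. Proof of Theorem 4.2

Lemma B.3 holds along every sequence with $T\to0$ and $T^3d\to\infty$. Hence there are $T_0,K,c_1>0$ such that

$$\operatorname{Tr}\mathcal A_{\rm rad}\ge c_1\sqrt{d/T}\qquad\text{whenever }T\le T_0\text{ and }T^3d\ge K .$$

Let $s_1\ge s_2\ge\dots$ be the singular values of $\mathcal A_{\rm rad}$. Let $\Pi_N$ project onto the closed span of $\{h_n:n\ge N\}$. The operator $\mathcal A_{\rm rad}(I-\Pi_N)$ has rank at most $N$. So (B.5) gives, with norms taken on $\mathcal H_{\rm rad}$,

$$\sum_{j>N}s_j\le\|E\|_{\rm HS}\,\|D\Pi_N\|_{\rm HS}\le C\sqrt{d/T}\,e^{-TN/2}.$$

Taking $N=\lfloor j/2\rfloor$ yields $s_j\le Cj^{-1}\sqrt{d/T}\,e^{-Tj/4}$. Consequently $\sum_js_j^{1/2}\le C(d/T)^{1/4}T^{-1/2}$.

By Lidskii's theorem, some eigenvalue of $\mathcal A_{\rm rad}$ has positive real part. Let $\Lambda_{\rm rad}$ be the largest real part, which is attained by compactness. Every eigenvalue satisfies $\operatorname{Re}\lambda_j\le\Lambda_{\rm rad}^{1/2}|\lambda_j|^{1/2}$. By (2.4),

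$$c_1\sqrt{d/T}\le\sum_j\operatorname{Re}\lambda_j\le C\Lambda_{\rm rad}^{1/2}\,(d/T)^{1/4}\,T^{-1/2}.$$

Thus $\Lambda_{\rm rad}\ge c\sqrt{Td}$. ∎

### B.5. Proof of Theorem 4.5

Here $V$, $T$, $d$ and $\eta$ are fixed, and constants may depend on them. Put

$$P(x,y)=\frac{G_T(x-y)}{\psi(x)Z(y)},\qquad f_\rho(x)=\int P(x,y)\,d\rho(y)-1 .$$

Then $\tilde\rho=(1+f_\rho)\pi$, $v_\rho=-\nabla\log(1+f_\rho)$ and $f_{\hat\pi}=0$.

The functions $w,w_1,w_2$ and all their derivatives are bounded. Hence the derivatives of $P$ of order $j\le3$ are at most $C(1+|x|+|y|)^jP$. Comparison with the Gaussian case gives

$$P(x,y)\le C\exp\Big(\frac{|x|^2}2-\frac{|y-(1+T)x|^2}{4T(1+T)}\Big),\qquad\hat\pi(y)\le C\exp\Big(-\frac{|y|^2}{2(1-T^2)}\Big).\tag{B.6}$$

Moreover, $P(x,\cdot)\hat\pi$ is at most a constant times the density of $Y_x$.

**Step 1: the linearization on displacements.** Let $\mathcal X$ be the Banach space of Borel, complex, radial vector fields with $\|\xi\|_{\mathcal X}=\sup_xe^{-|x|}|\xi(x)|<\infty$. Define

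$$S\xi(x)=\int\nabla_yP(x,y)\cdot\xi(y)\,d\hat\pi(y),\qquad B\xi=-\nabla S\xi .$$

The bounds above give

$$|\nabla^jS\xi(x)|\le C(1+|x|)^3e^{\theta|x|}\|\xi\|_{\mathcal X},\qquad j=0,1,2.\tag{B.7}$$

Since $\theta<1$, the Arzelà–Ascoli theorem shows that $B$ is compact on $\mathcal X$.

The reproducing property gives $S=JE^*$, and so $B=-DE^*$. Thus $B$ is also compact on the radial fields in $L^2(\mu)$. The unstable eigenvalue of $\mathcal A_{\rm rad}$ is an eigenvalue of $B$ there, because $\mathcal Ah=\lambda h$ implies $BDh=\lambda Dh$.

The space $\mathcal X$ embeds continuously and densely in these radial fields. The two resolvents agree on $\mathcal X$ along a small circle around this eigenvalue that avoids both spectra. By density, the corresponding Riesz projection on $\mathcal X$ is nonzero.

It follows that $I+\eta B$ has spectral radius $r>1$ on $\mathcal X$. Choose an eigenvalue $\omega$ with $|\omega|=r$ and an eigenvector $\zeta$ of norm one. Take $\zeta$ real if $\omega$ is real. The spectral radius formula gives $\|(I+\eta B)^k\|\le Cr^{5k/4}$.

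**Step 2: the remainder.** For small $\varepsilon>0$, let $R=R(\varepsilon)=(\log(1/\varepsilon))^{2/3}$. Suppose that $\xi$ is real and $\|\xi\|_{\mathcal X}\le2\varepsilon$. Let $X$ be any Borel map that equals $\mathrm{id}+\xi$ on $\{|y|\le R\}$, and put $\rho=X_\#\hat\pi$. We claim that

$$|f_\rho(x)-S\xi(x)|+|v_\rho(X(x))-B\xi(x)|\le\varepsilon^{3/2}\qquad\text{for }|x|\le R .\tag{B.8}$$

For $|x|\le R+1$, write

$$f_\rho(x)-S\xi(x)=\int\big[P(x,X(y))-P(x,y)-\nabla_yP(x,y)\cdot\xi(y)\big]d\hat\pi(y).$$

If $|y|\le R$, then $|\xi(y)|\le2\varepsilon e^R=\varepsilon^{1-o(1)}$. By Taylor's theorem, the bracket and its $x$-gradient are at most $\varepsilon^{2-o(1)}P(x,y)$. Recall that $\int P(x,y)\,d\hat\pi(y)=1$.

For $|y|>R$, we use that $P$ and its derivatives up to order two are at most $C(1+|x|)^2e^{|x|^2/2}$, uniformly in the second argument. By (B.6), this region contributes at most

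$$\exp\Big(\frac{R^2}2-\frac{R^2}{2(1-T^2)}+\mathcal O(R)\Big)\le\varepsilon^2$$

to the integral and to its gradient. So $f_\rho-S\xi$ and its gradient are at most $\varepsilon^{2-o(1)}$ on $\{|x|\le R+1\}$. By (B.7), $S\xi$ and its first two derivatives are at most $\varepsilon^{1-o(1)}$ there. Evaluating $v_\rho=-\nabla f_\rho/(1+f_\rho)$ at $x+\xi(x)$ proves (B.8).

**Step 3: growth.** Let $\varepsilon_k=\varepsilon_0r^k$ and $R_k=R(\varepsilon_k)$. Let $\chi$ be a smooth radial cutoff with $|\nabla\chi|\le2$, equal to one for $|x|\le R_0$ and to zero for $|x|\ge R_0+1$. Put

$$X_0=\mathrm{id}+\varepsilon_0\chi\operatorname{Re}\zeta,\qquad\rho_k=(X_k)_\#\hat\pi,\qquad X_{k+1}=X_k+\eta\,v_{\rho_k}\circ X_k .$$

The $\rho_k$ are the iterates (2.2). Since $\zeta$ is a multiple of $B\zeta$, it is smooth, and (B.7) gives $\|X_0-\mathrm{id}\|_{C^1}\le\varepsilon_0^{1-o(1)}$. Also $|\nabla\log\hat\pi|\le C(1+|x|)$. By a change of variables, $\rho_0$ is smooth and equals $\hat\pi$ outside a ball, and $\rho_0/\hat\pi\to1$ uniformly as $\varepsilon_0\to0$.

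Define $\xi_0=\varepsilon_0\operatorname{Re}\zeta$ and

$$\xi_{k+1}=(I+\eta B)\xi_k+\eta g_k,\qquad g_k=\big(v_{\rho_k}\circ X_k-B\xi_k\big)\mathbf 1_{\{|x|\le R_k\}} .$$

Since $R_k$ decreases, induction shows that $X_k=\mathrm{id}+\xi_k$ on $\{|x|\le R_k\}$. Suppose that $\|\xi_j\|_{\mathcal X}\le2\varepsilon_j$ for $j<k$. Then (B.8) gives $\|g_j\|_{\mathcal X}\le\varepsilon_j^{3/2}$, and hence

$$\|\xi_k-\varepsilon_0\operatorname{Re}(\omega^k\zeta)\|_{\mathcal X}\le C\sum_{j<k}r^{5(k-j)/4}\varepsilon_j^{3/2}\le C\varepsilon_k^{3/2}.\tag{B.9}$$

The induction therefore continues while $\varepsilon_k\le\varepsilon_*$, for any sufficiently small $\varepsilon_*$ independent of $\varepsilon_0$.

**Step 4: conclusion.** Let $k$ be the last index with $\varepsilon_k\le\varepsilon_*$, so that $\varepsilon_k>\varepsilon_*/r$. By (B.7)–(B.9),

$$f_{\rho_k}=\varepsilon_0\operatorname{Re}(\omega^kS\zeta)+\mathcal O(\varepsilon_k^{3/2})\qquad\text{on }\{|x|\le1\}.$$

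The function $S\zeta=(E^*\zeta)/\psi$ is real-analytic, and its gradient is a nonzero multiple of $\zeta$. If $\omega$ is not real, the real and imaginary parts of $S\zeta$ are linearly independent. Otherwise $\zeta$ would be a multiple of a real field, which forces $\omega$ to be real. In both cases, analyticity gives

$$\int_{|x|\le1}|\operatorname{Re}(\omega^kS\zeta)|\,d\pi\ge cr^k,$$

with $c>0$ independent of $k$. For small enough $\varepsilon_*$, we conclude that

$$\operatorname{TV}(\tilde\rho_k,\pi)=\frac12\int|f_{\rho_k}|\,d\pi\ge\frac{c\,\varepsilon_k}2-C\varepsilon_k^{3/2}\ge\frac{c\,\varepsilon_*}{4r}=:c_* .$$

This constant does not depend on $\varepsilon_0$, which proves the theorem. ∎
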